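\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Reset}{\mathcal{R}_\delta}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof that Resets Restore Plasticity in a Single ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuron resets counter plasticity loss by giving fresh random weights to a
neuron that has stopped firing. Farias and Jozefiak proved that gradient
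descent with an idealized reset rule learns a single, adversarially chosen
ReLU with expected average regret $\mathcal{O}(d^2\ln T/T)$. We give a short,
self-contained proof of their theorem. It rests on a lower bound for the
gradient in terms of the learner's own firing probability, which shows that
every step other than a reset reduces the loss by a fixed factor. The regret
between resets is then a geometric series, and there is no need to estimate
when a reset occurs. The argument also needs fewer assumptions and gives a
stronger bound: $\mathcal{O}(1/(\alpha T))$ for every step size
$\alpha\le 1/2$. This is $\mathcal{O}(d/T)$ at the original step size, and is
free of the dimension at a constant step size.
\end{abstract}

\section{Introduction}

\emph{Plasticity loss} is the gradual decline in a network's ability to fit new
tasks as it is trained on one task after another \citep{dohare2024}. It is often
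accompanied by neurons that no longer fire, and several remedies re-initialize
those neurons. To explain why this helps, \citet{farias2025} studied one ReLU
whose target is chosen by an adversary who has seen the initial weights.
Gradient descent can fail in this model, with or without $L_2$ regularization.
Their main theorem (Theorem~3.3 there\footnote{Numbering refers to the extended
version, arXiv:2410.20098.}) says that if the neuron is reset whenever its mean
activation is at most a threshold $\delta$, then the expected average regret is
$\mathcal{O}(d^2\ln T/T)$.

Their proof first finds an iterate with a small gradient. It then separates two
cases, according to how often the learner and the target fire \emph{together}.
If they often do, an eigenvalue bound for a truncated second-moment matrix puts
the iterate near the target. If they rarely do, the bias coordinate of the
gradient forces a reset. The two cases are combined once to bound the time
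until a reset, and again to bound the loss after the last reset.

We show that joint firing need not be considered at all. On an input where the
learner $w$ fires, its error against the target $v$ is either $(w-v)^\top x$ or
$w^\top x$. Both are linear forms in $x$, and a linear form is rarely much
smaller than its norm. So the gradient is informative whether or not the target
fires, and for \emph{all} $w$ and $v$ the squared loss $L$ satisfies
\begin{equation}\label{eq:key}
  \norm{\nabla L(w)}\;\ge\;\frac{\Prob(w^\top x\ge 0)^3}{64}\,
  \min\{\norm{w},\norm{w-v}\}.
\end{equation}
The two quantities that could spoil this bound, the firing probability and
$\norm{w}$, are the ones that the reset rule keeps away from zero.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A Simpler Proof.} We derive the regret guarantee from one
elementary proposition on a scalar Gaussian and three short lemmas, where the
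original proof uses five propositions, eleven lemmas and a corollary. One
estimate covers the iterates before and after the last reset. The
stationary-point argument, the eigenvalue bound, the case split, the bound on
the reset time and the arc-cosine kernel formula are no longer needed.

\item \textbf{A Stronger Guarantee.} Theorem~\ref{thm:main} removes a factor
$d\ln T$ from the bound and admits step sizes up to $1/2$. It also replaces four
conditions on the target by a lower bound on its mean activation.
Corollary~\ref{cor:FJ} recovers the original theorem for its whole range of
parameters.
\end{enumerate}

\subsection{Related Literature}

\textbf{Resets and Plasticity.} Practical reset rules include Continual Backprop
\citep{dohare2024}, ReDO \citep{sokar2023} and Self-Normalized Resets
\citep{farias2025}. \citet{kim2026} analyze a different remedy,
overparameterization. The only earlier proof of the reset-oracle theorem that we
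know of is that of \citet{farias2025}. We keep their way of bounding the number
of resets: gradient steps do not increase the loss, and half of all fresh draws
have smaller loss than any neuron that the oracle would reset. We give shorter
proofs of both facts. In particular, Chebyshev's association inequality takes
the place of the formula of \citet{cho2009}.

\textbf{Gradient Descent on a Single ReLU.} Testing the gradient against $w-v$
is standard \citep{yehudai2020,frei2020}. The closest precedents for
\eqref{eq:key} are due to \citet[Section~5]{vardi2021} and
\citet[Section~4]{awasthi2023}. They bound $\nabla L(w)^\top(w-v)$ from below
using anti-concentration, a device that we borrow, and they use the invariant
that the loss stays below $L(0)$ by a fixed margin. Their bounds count only
inputs on which both neurons fire and assume $L(w)<L(0)$, which an adversary can
prevent. Our point of departure is to keep the inputs on which only the learner
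fires. Updates that omit the derivative of the ReLU learn it without resets
\citep{kakade2011,doronarad2026}, but they are not gradient descent on $L$.

\textbf{Optimization Tools.} Deducing a linear rate from an inequality
$\norm{\nabla L}^2\ge\mu L$ goes back to \citet{polyak1963}. Obtaining a descent
inequality from concavity up to a quadratic, without smoothness, is also a known
technique; \citet{tholeti2019} apply it to ReLU networks.

\subsection{Roadmap of the Paper}

Section~\ref{sec:algo} defines the model and the algorithm.
Section~\ref{sec:theory} states the guarantees, and
Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{sec:proofs}
contains the complete proofs.

\section{Algorithm}\label{sec:algo}

We work in the model of \citet{farias2025}. The input $x\in\R^{d+1}$ has
$x_{1:d}\sim\mathcal{N}(0,I_d)$ and $x_{d+1}=1$, and $\sigma(z)=\max(0,z)$. For
a target $v\in\R^{d+1}$, the loss and its gradient (with $\sigma'(0)=1$) are
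\[
  L(w)=\E\bigl[(\sigma(w^\top x)-\sigma(v^\top x))^2\bigr],\qquad
  \nabla L(w)=2\,\E\bigl[(\sigma(w^\top x)-\sigma(v^\top x))\,
  \ind{w^\top x\ge0}\,x\bigr].
\]
Fix a radius $l>0$, a threshold $\delta>0$ and a step size $\alpha>0$. Let
$\mathcal{D}$ be the uniform distribution on $\{w:\norm{w}=l,\ w_{d+1}=0\}$. The
\emph{reset oracle} $\Reset(w)$ equals $1$ if $\E[\sigma(w^\top x)]\le\delta$
and $0$ otherwise. Algorithm~\ref{alg:reset} consults it before each
step.\footnote{The pseudocode of Algorithm~4 in \citet{farias2025} interchanges
the two branches. We follow their text and their proof, which reset when
$\Reset=1$.} Its \emph{average regret} is $R_T=\frac1T\sum_{t=0}^{T-1}L(w_t)$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Gradient Descent with Resets}\label{alg:reset}
\KwIn{Initial weights $w_0$, and a target $v$ that may depend on $w_0$}
\For{$t=0,1,2,\dots$}{
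  \eIf{$\Reset(w_t)=1$}{
    Draw $w_{t+1}\sim\mathcal{D}$, independently of $v$ and the past\;
  }{
    $w_{t+1}\gets w_t-\alpha\nabla L(w_t)$\;
  }
}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Regret with a Reset Oracle}

Our guarantee holds for each fixed pair $(w_0,v)$, so it does not matter how the
adversary chooses $v$.

\begin{theorem}\label{thm:main}
Let $\norm{w_0}\le l$ and $\alpha\le\frac12$, and suppose that
\begin{equation}\label{eq:hyp}
  \E[\sigma(v^\top x)]\ge l\qquad\text{and}\qquad
  \delta<\frac{l^4}{64\norm{v}^3}.
\end{equation}
Then, in expectation over the resets, Algorithm~\ref{alg:reset} satisfies
\[
  \forall\,T\ge1,\qquad
  \E[R_T]\le\frac{24\norm{v}^2}{\alpha T}
  \left(\frac{6\norm{v}}{\delta}\right)^{12}.
\]
\end{theorem}

The next statement has the hypotheses of \citet[Theorem~3.3]{farias2025}, except
that it allows a larger step size than their $\alpha\le\frac1{2(d+1)}$.

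\begin{corollary}\label{cor:FJ}
Fix $C_1,C_2>0$. Draw $w_0\sim\mathcal{D}$, and let an adversary who sees $w_0$
choose any $v$ with
\[
  -v_{d+1}\le\frac{\norm{v_{1:d}}}{2\sqrt{2\pi}},\qquad
  \norm{v_{1:d}}=2\pi l,\qquad \norm{v}\ge C_1,\qquad
  \norm{v_{1:d}}\ge C_2\norm{v}.
\]
Put $\kappa=\frac{C_2^2}{8\pi^2(\sqrt3+2/C_1)}$ and $V=2\pi l/C_2$. If
$\delta<\kappa^3$ and $\alpha\le\frac12$, then, in expectation over $w_0$ and
the resets,
\[
  \forall\,T\ge1,\qquad
  \E[R_T]\le\frac{24V^2}{\alpha T}\left(\frac{6V}{\delta}\right)^{12}.
\]
\end{corollary}

\textbf{Remarks.} To obtain the rate $\mathcal{O}(d^2\ln T/T)$,
\citet{farias2025} treat $l$, $\norm{v}$ and $\delta$ as constants and set
$\alpha=\frac{c}{2(d+1)}$ for a constant $c\in(0,1]$. Under that convention
Corollary~\ref{cor:FJ} gives $\mathcal{O}(d/T)$. For general $\alpha$, their
explicit bound is of order $d\ln T/(\alpha T)$ and has the same power of
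$\delta$ as ours.

The order $1/T$ is best possible. A draw $w_0\sim\mathcal{D}$ has mean
activation $l/\sqrt{2\pi}>\delta$, so \eqref{eq:hyp} and Jensen's inequality
give $TR_T\ge L(w_0)\ge(l-l/\sqrt{2\pi})^2$. Some dependence on $\alpha$ is also
unavoidable, since $R_T\to L(w_0)$ as $\alpha\to0$ with $T$ fixed.

\subsection{Regret without Resets}

The companion lower bound also has a brief proof, which we include to complete
the comparison. It is not used for the results above.

\begin{theorem}[Theorem~3.2 of \citet{farias2025}]\label{thm:negative}
Suppose that $(w_0)_{d+1}\le0$, $v_{1:d}=-(w_0)_{1:d}$ and
$v_{d+1}<-(w_0)_{d+1}$. If $\alpha<\frac1{2(d+1)}$ and $0\le\lambda<2d$, then
the iterates $w_{t+1}=w_t-\alpha(\nabla L(w_t)+\lambda w_t)$ have $R_T\ge L(0)$
for all $T\ge1$. Here $L(0)>0$ whenever $(w_0)_{1:d}\ne0$.
\end{theorem}

\section{Discussion and Limitations}\label{sec:discussion}

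\textbf{The Role of the Oracle:} By declining to reset, the oracle certifies
that the next step will contract the loss. This is true even on a trajectory
that is heading for a dead neuron. On such a trajectory the loss cannot contract
forever, so the oracle must eventually intervene, and the loss incurred until
then is already summed by the geometric series.

\textbf{Limitations:} We have not optimized the constants or the exponent $12$.
Like the original theorem, ours concerns one neuron with Gaussian inputs, exact
gradients and an exact oracle. It does not cover reset rules that estimate
activity from samples.

\appendix
\section{Proofs for a Single ReLU with an Adversarial Target}\label{sec:proofs}

Throughout, we write $a=w^\top x$, $b=v^\top x$ and $p=\Prob(a\ge0)$.

\subsection{Supporting Propositions}

Since $\E[xx^\top]=I_{d+1}$ and $\sigma$ is $1$-Lipschitz, every $u\in\R^{d+1}$
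satisfies
\begin{equation}\label{eq:iso}
  \E[\sigma(u^\top x)^2]\le\E[(u^\top x)^2]=\norm{u}^2
  \qquad\text{and}\qquad L(u)\le\norm{u-v}^2.
\end{equation}

\begin{proposition}\label{prop:gauss}
For all $u\in\R^{d+1}$ and $\epsilon\ge0$,
\[
  \E[|u^\top x|^3]\le2\norm{u}^3\qquad\text{and}\qquad
  \Prob(|u^\top x|<\epsilon\norm{u})\le2\epsilon.
\]
\end{proposition}

\begin{proof}
We may take $\norm{u}=1$, so that $u^\top x\sim\mathcal{N}(m,s^2)$ with
$m^2+s^2=1$. The fourth moment is $m^4+6m^2s^2+3s^4\le3$, so
$\E[|u^\top x|^3]\le\sqrt3$ by Cauchy--Schwarz. The second claim is trivial if
$\epsilon\ge\frac12$ or $s=0$. Otherwise, for $|z|\le\frac12$,
\[
  s^2e^{(z-m)^2/s^2}\ge s^2+(z-m)^2=1-2mz+z^2\ge(1-|z|)^2\ge\tfrac14.
\]
Hence the density $(2\pi s^2e^{(z-m)^2/s^2})^{-1/2}$ of $u^\top x$ is below $1$
on $[-\epsilon,\epsilon]$.
\end{proof}

\subsection{Convergence Between Resets}

\begin{lemma}\label{lem:descent}
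If $\alpha\le\frac12$, then
$L(w-\alpha\nabla L(w))\le L(w)-\frac\alpha2\norm{\nabla L(w)}^2$ for every $w$.
\end{lemma}

\begin{proof}
For $y\ge0$, the function
$z\mapsto z^2-(\sigma(z)-y)^2=\sigma(-z)^2+2y\sigma(z)-y^2$ is convex. It
therefore lies above its right tangent at $z$, which says that for all $k\in\R$,
\[
  (\sigma(z+k)-y)^2\le(\sigma(z)-y)^2+2(\sigma(z)-y)\ind{z\ge0}\,k+k^2.
\]
Set $z=a$, $y=\sigma(b)$ and $k=h^\top x$, and take expectations. This gives
$L(w+h)\le L(w)+\nabla L(w)^\top h+\norm{h}^2$. Now take
$h=-\alpha\nabla L(w)$.
\end{proof}

\begin{lemma}\label{lem:key}
Inequality \eqref{eq:key} holds for all $w$ and $v$. Consequently, if
$\Reset(w)=0$ and $L(w)\le4\norm{v}^2$, then
\[
  \norm{\nabla L(w)}^2\ge\mu L(w),\qquad\text{where }
  \mu=\left(\frac{\delta}{6\norm{v}}\right)^{12}.
\]
\end{lemma}

\begin{proof}
We may assume $w\ne v$. Let $\epsilon=p/8$. By Proposition~\ref{prop:gauss}, the
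event
\[
  A=\bigl\{a\ge0,\ \ |a|\ge\epsilon\norm{w},\ \
  |a-b|\ge\epsilon\norm{w-v}\bigr\}
\]
has probability at least $p-4\epsilon=p/2$. On $A$, the error
$\sigma(a)-\sigma(b)$ equals either $a$ or $a-b$. Thus
\begin{align*}
  \norm{\nabla L(w)}\,\norm{w-v}
  &\ge\nabla L(w)^\top(w-v)
    &&\text{by Cauchy--Schwarz}\\
  &=2\,\E\bigl[|\sigma(a)-\sigma(b)|\,|a-b|\,\ind{a\ge0}\bigr]
    &&\text{as $\sigma$ is nondecreasing}\\
  &\ge p\,\epsilon^2\min\{\norm{w},\norm{w-v}\}\,\norm{w-v}
    &&\text{by restricting to $A$,}
\end{align*}
which proves \eqref{eq:key}.

For the second claim, $\Reset(w)=0$ and Cauchy--Schwarz give
$\delta<\E[\sigma(a)]\le\sqrt p\;\E[\sigma(a)^2]^{1/2}$. The last factor is at
most $\norm{w}$ by \eqref{eq:iso}, and at most
$\sqrt{L(w)}+\norm{v}\le3\norm{v}$ by the triangle inequality in $L^2$. With
$\eta=\delta/(3\norm{v})$, it follows that
\[
  \sqrt p\ge\eta,\qquad
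  \sqrt p\,\norm{w}\ge\delta\ge\eta\sqrt{L(w)},\qquad
  \sqrt p\,\norm{w-v}\ge\eta\sqrt{L(w)},
\]
where the third bound uses \eqref{eq:iso}. Substituting into \eqref{eq:key}
yields $\norm{\nabla L(w)}\ge\frac{\eta^6}{64}\sqrt{L(w)}=\sqrt{\mu L(w)}$.
\end{proof}

\subsection{Draws That Are Never Reset}

\begin{lemma}\label{lem:safe}
Assume \eqref{eq:hyp}, and let $w$ be in the support of $\mathcal{D}$ with
$w^\top v\ge0$. Then $\Reset(u)=0$ for every $u$ with $L(u)\le L(w)$.
\end{lemma}

\begin{proof}
Here $a\sim\mathcal{N}(0,l^2)$, so $\E[\sigma(a)]=l/\sqrt{2\pi}$ and
$\E[\sigma(a)^2]=l^2/2$. The pair $(a,b)$ is Gaussian with covariance
$w^\top v\ge0$, so $b=\rho a+\zeta$ with $\rho\ge0$ and $\zeta$ independent of
$a$. If $a'$ is a copy of $a$ independent of $(a,\zeta)$, then by monotonicity
\[
  \bigl(\sigma(a)-\sigma(a')\bigr)
  \bigl(\sigma(\rho a+\zeta)-\sigma(\rho a'+\zeta)\bigr)\ge0.
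\]
Taking expectations gives Chebyshev's association inequality,
$\E[\sigma(a)\sigma(b)]\ge\E[\sigma(a)]\,\E[\sigma(b)]$. Since
$\E[\sigma(b)]\ge l$,
\[
  L(0)-L(w)=2\,\E[\sigma(a)\sigma(b)]-\E[\sigma(a)^2]
  \ge\Bigl(\sqrt{2/\pi}-\tfrac12\Bigr)l^2\ge\frac{l^2}{4}.
\]
Next, all $q,y\ge0$ satisfy $y^2-(q-y)^2\le\min\{y^2,2qy\}\le\sqrt{2qy^3}$. Take
$q=\sigma(u^\top x)$ and $y=\sigma(b)$. By Cauchy--Schwarz and
Proposition~\ref{prop:gauss},
\[
  \frac{l^2}{4}\le L(0)-L(u)\le\sqrt{2\,\E[q]\,\E[y^3]}
  \le\sqrt{4\norm{v}^3\,\E[\sigma(u^\top x)]}.
\]
Hence $\E[\sigma(u^\top x)]\ge l^4/(64\norm{v}^3)>\delta$.
\end{proof}

\subsection{Regret Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cut the sequence of iterates into \emph{runs}: the first begins at $w_0$, and a
new one begins at each fresh draw. Every run starts at a point of norm at most
$l\le\E[\sigma(b)]\le\norm{v}$, where the loss is at most $4\norm{v}^2$ by
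\eqref{eq:iso}. By Lemma~\ref{lem:descent}, this bound persists throughout the
run. Each step within a run is taken from a point with $\Reset(w_t)=0$, so
Lemmas~\ref{lem:descent} and~\ref{lem:key} give
\[
  L(w_{t+1})\le\Bigl(1-\frac{\alpha\mu}{2}\Bigr)L(w_t).
\]
Here $\mu<1$ because $\delta<\norm{v}$. The total loss of any run, finite or
infinite, is therefore at most $8\norm{v}^2/(\alpha\mu)$.

By symmetry, each fresh draw $w$ satisfies $w^\top v\ge0$ with probability at
least $\frac12$, independently of the past. By Lemmas~\ref{lem:descent}
and~\ref{lem:safe}, a run that starts from such a draw never ends. So the
expected number of fresh draws is at most $2$, and the expected number of runs
is at most $3$. We conclude that $T\,\E[R_T]\le24\norm{v}^2/(\alpha\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:FJ}]
Condition on $(w_0,v)$. Since $\norm{v}\le V$, it suffices to check
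\eqref{eq:hyp}. First,
\[
  \E[\sigma(b)]\ge\E\bigl[b\,\ind{b\ge v_{d+1}}\bigr]
  =\frac{\norm{v_{1:d}}}{\sqrt{2\pi}}+\frac{v_{d+1}}{2}
  \ge\frac34\sqrt{2\pi}\,l\ge l.
\]
Second, $C_2\le2\pi l/\norm{v}\le1$ and $C_1\le\norm{v}$ give $\kappa\le\frac18$
and $\kappa\le l^2/(2\sqrt3\norm{v}^2+4\norm{v})$. Therefore
\[
  \delta<\kappa^3\le\frac18\cdot\frac{l^2}{2\norm{v}^2}\cdot
  \frac{l^2}{4\norm{v}}=\frac{l^4}{64\norm{v}^3}.\qedhere
\]
\end{proof}

\subsection{Negative Results}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Call $w$ \emph{separated} if $w_{d+1}\le0$ and $w^\top x<0$ for every
$x\in\R^d\times\{1\}$ with $v^\top x\ge0$. The point $w_0$ is separated, since
$w_0^\top x+v^\top x=(w_0)_{d+1}+v_{d+1}<0$. If $w$ is separated, then
$\nabla L(w)=2\,\E[\sigma(a)x]=2\,(p\,w_{1:d},\,\E[\sigma(a)])$ by Gaussian
integration by parts. The next iterate is thus
\[
  (1-\alpha\lambda-2\alpha p)\,w
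  -2\alpha\bigl(\E[\sigma(a)]-p\,w_{d+1}\bigr)e_{d+1},
\]
where $e_{d+1}$ is the last coordinate vector. As $\alpha(\lambda+2)<1$, this is
a positive multiple of $w$ with a nonnegative amount subtracted from its bias,
so it is separated too. Hence $\sigma(w_t^\top x)\,\sigma(v^\top x)=0$ for all
$t$, and $L(w_t)=L(0)+\E[\sigma(w_t^\top x)^2]\ge L(0)$. Finally, if
$v_{1:d}\ne0$ then $\Prob(b>0)>0$, so $L(0)>0$.
\end{proof}

\end{document}
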